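\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\hat}{\widehat}

\title{\Large On the Detection of Target Support by Sample-Bounded Weights:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighting is a standard way to carry evidence from a collection of studies to a target population. When the weights are required to be non-negative, some of them vanish, and the corresponding units leave the analysis. The main theorem of Shi and Zubizarreta (2025) states that, under a correct weighting model, the units that remain are asymptotically those in the support of the target. Its proof uses a dual program, a second-order expansion, and two applications of the matrix Bernstein inequality. We give a short proof that needs none of these. Monotonicity of the weights in the Lagrange multiplier yields a deterministic bound on the selection boundary, and Chebyshev's inequality shows that the bound tends to zero. The argument proves the theorem under its original conditions, repairs a step in the original proof, and extends to growing bases and discrete covariates.
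\end{abstract}

\tableofcontents

\section{Introduction}

The individuals enrolled in a collection of studies often differ from those for whom a decision must be made. Causally interpretable meta-analysis therefore starts from an explicit target population \citep{dahabreh}. One way to reach that population is to find the least dispersed weights that reproduce its covariate means \citep{zubizarreta,wang,chattopadhyay}. Requiring these weights to be non-negative prevents extrapolation. It also trims the sample, as \citet[Proposition D.2]{bruns} observe, and this raises the question of which units are trimmed. For a randomized trial balanced toward its own covariate means, \citet{irish} show that, with probability tending to one, none are.

\citet{shi}, henceforth SZ, answer the question under partial overlap. Their Theorem 4, which they single out as their key theoretical result, says that a unit inside the support of the target is retained, and a unit outside it is discarded, each with probability tending to one. Theirs is the only proof of which we are aware. It follows the scheme of \citet{fan}, \citet{wang}, and \citet{chattopadhyay}, and has three preparatory stages. First, the dual program is derived, with an additional variable for every unit (their Theorem S.2). Second, its gradient and a Gram matrix are controlled through the matrix Bernstein inequality (Lemmas S.2--S.4). Third, a dual solution is localized by expanding a piecewise-defined objective to second order on a small sphere (Lemma S.5).

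We replace these stages by one deterministic inequality and a variance calculation. The fitted weights balance the covariates by construction, and the true weights do so up to sampling error. We subtract the two balance relations and take the inner product with the error in the multiplier. The weights are monotone in the linear predictor, so every unit contributes a term of the same sign. A small sum then forces a small error, without any preliminary localization. The only result we quote, beyond elementary probability and linear algebra, is the Lagrange multiplier theorem.

The ingredients have precedents. The inner-product device is the one \citet{owen} used to bound the multiplier in empirical likelihood, and \citet[Proposition 4.1]{juditsky} give a related bound for strongly monotone estimating equations. Our feasible point is the regression calibration of \citet{deville}. Second-moment bounds for Gram matrices are standard in series estimation \citep{newey}. The form of the fitted weights and the closing comparison of signs are those of SZ. Our contribution is to adapt Owen's device to a link that is truncated at zero, through inequality \eqref{eq:key} below, and to show that this suffices for the whole theorem.

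Section 2 fixes the setting and Section 3 describes the weights. Section 4 states the results; the theorem of SZ is our Theorem~\ref{thm:sz}. Section 5 shows why one of its conditions is needed, and Section 6 concludes. Complete proofs are in the Supplementary Materials.

\section{Target population and weighting factors}

Let $(X_i,Z_i)$, $i=1,\dots,n$, be independent draws of covariates and a binary treatment from the study distribution $\PP$. As in the asymptotic theory of SZ, balance is imposed across the pooled studies, so we omit study labels. A further $n^*$ independent covariate vectors are drawn from the target distribution $\TT$. Outcomes play no role in what follows.

Write $p$ and $t$ for the covariate densities under $\PP$ and $\TT$, and let $\pi_z(x)=\Pr_\PP(Z=z\mid X=x)$. The supports of the study population, of treatment group $z$, and of the target are
\[
\X=\{p>0\},\qquad \X_z=\{p\pi_z>0\},\qquad V=\{t>0\}.
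\]
Throughout, we impose the overlap condition $V\subseteq\X_0\cap\X_1$, which is Assumption 1(a) of SZ. The weighting factor of group $z$ is $\tilde w_z=t/(p\pi_z)$ on $V$ and $\tilde w_z=0$ elsewhere. For every $\TT$-integrable $f$, it satisfies
\begin{equation}\label{eq:identity}
\E_\PP\bigl[1\{Z=z\}\,\tilde w_z(X)f(X)\bigr]=\E_\TT\{f(X)\}.
\end{equation}

We use $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\nu_{\min}$ for the smallest eigenvalue, and $a_+$ for $\max(a,0)$.

\section{Methods}

Let $B(x)=(B_1(x),\dots,B_K(x))^\top$ be a vector of basis functions with $B_1=1$, and let $B^*$ be its mean in the target sample. Given tolerances $\delta_k\ge0$ with $\delta_1=0$, the sample-bounded weights of group $z$ solve
\begin{equation}\label{eq:program}
\min_{w\ge0}\ \sum_{i:Z_i=z}\psi(w_i)
\quad\text{subject to}\quad
\Bigl|\sum_{i:Z_i=z}w_iB_k(X_i)-B_k^*\Bigr|\le\delta_k,\quad k=1,\dots,K.
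\end{equation}
The dispersion $\psi$ is convex and lower semicontinuous. It enters the theory through the link $\rho'(v)=(\psi')^{-1}(-v)$, which the conditions of SZ require to be defined for all real $v$. Thus $\psi'$ is an increasing bijection onto $\R$ from the interior $I$ of the domain of $\psi$, and $\rho':\R\to I$ is continuous and strictly decreasing. The quantities $K$, $\delta$, and $\psi$ may depend on $n$. For example, squared dispersion can be scaled as $\psi(w)=nw^2/2$, which gives $n\rho'(v)=-v$.

As Proposition~\ref{prop:finite} confirms, the solution of \eqref{eq:program} consists of the values at the $X_i$ of a function
\begin{equation}\label{eq:fitted}
\hat w_z(x)=\bigl[\rho'\{B(x)^\top\hat\lambda_z\}\bigr]_+ .
\end{equation}
The weighting model, Assumption 3 of SZ, says that the true factor has the same form.

\begin{assumption}\label{as:model}
For $z\in\{0,1\}$ there is $\tilde\lambda_z\in\R^K$ such that, with $s_z(x)=B(x)^\top\tilde\lambda_z$,
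\[
\tilde w_z(x)=n\bigl[\rho'\{s_z(x)\}\bigr]_+\qquad\text{for all }x\in\X_z.
\]
\end{assumption}

Under this model $\rho'$ takes some positive values. Let $v_0$ be its zero, with $v_0=+\infty$ if it has none. Then, for $x\in\X_z$,
\begin{equation}\label{eq:signs}
x\in V\iff s_z(x)<v_0,
\qquad\qquad
\hat w_z(x)>0\iff B(x)^\top\hat\lambda_z<v_0.
\end{equation}

\section{Theoretical results}

\subsection{The selection mechanism in finite samples}

We begin with a statement that involves no probability. It requires bounded weighting factors and a link that is not flat on the target support: for some $c\in(0,1]$, all $x\in V$, and all $h\in\R$,
\begin{equation}\label{eq:slope}
\tilde w_z(x)\le 1/c,
\qquad
\bigl|n\rho'\{s_z(x)+h\}-n\rho'\{s_z(x)\}\bigr|\ge c\min(|h|,1).
\end{equation}
Define the imbalance and the Gram matrix of the true weights by
\[
\xi_z=B^*-\frac1n\sum_{i:Z_i=z}\tilde w_z(X_i)B(X_i),
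\qquad
\hat G_z=\frac1n\sum_{i:Z_i=z}\tilde w_z(X_i)B(X_i)B(X_i)^\top .
\]
With $\zeta=\sup_{x\in\X}\|B(x)\|$, assumed finite, put
\[
\eps_z=\frac{\zeta\,(\|\xi_z\|+\|\delta\|)}{c^2\,\nu_{\min}(\hat G_z)},
\]
and set $\eps_z=\infty$ if $\hat G_z$ is singular.

\begin{proposition}\label{prop:finite}
Suppose that Assumption~\ref{as:model} and \eqref{eq:slope} hold and that $\eps_z<1$. Then Program \eqref{eq:program} has a unique solution, this solution has the form \eqref{eq:fitted}, and every $\hat\lambda_z$ that represents it satisfies
\[
\sup_{x\in\X}\bigl|B(x)^\top\hat\lambda_z-s_z(x)\bigr|\le\eps_z .
\]
Hence, for every $x\in\X_z$ with $|s_z(x)-v_0|>\eps_z$, we have $\hat w_z(x)>0$ if and only if $x\in V$.
\end{proposition}

In words, the weights can misclassify a point only if its linear predictor is within $\eps_z$ of the threshold. This holds simultaneously for all points, whether sampled or not.

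\subsection{Asymptotic detection of the target support}

To pass to the limit, we need $\eps_z$ to vanish and the band around the threshold to carry little probability. Let $G=\E_\TT\{B(X)B(X)^\top\}$. In the next assumption the basis may change arbitrarily with $n$.

\begin{assumption}\label{as:general}
For $z\in\{0,1\}$ and a constant $c\in(0,1]$ not depending on $n$:
\begin{itemize}
\item[(a)] Condition \eqref{eq:slope} holds.
\item[(b)] $\zeta^2\tr(G)/\min(n,n^*)\to0$ and $\zeta\|\delta\|=o_P(1)$.
\item[(c)] $\nu_{\min}(G)\ge c$.
\item[(d)] $\Pr_\PP\{|s_z(X)-v_0|\le a_n\}\to0$ for every sequence $a_n\to0$.
\end{itemize}
\end{assumption}

Below, $(X,Z)$ has law $\PP$ and may be either a sampled unit or a new draw, and $\hat w_Z(X)$ is its weight. Probabilities refer jointly to $(X,Z)$ and the data. A statement conditional on $X\notin V$ is made only when this event has positive probability.

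\begin{theorem}\label{thm:general}
Under Assumptions~\ref{as:model} and~\ref{as:general},
\begin{equation}\label{eq:rate}
\eps_z=O_P\Bigl[\zeta\{\tr(G)/\min(n,n^*)\}^{1/2}+\zeta\|\delta\|\Bigr]=o_P(1).
\end{equation}
Program \eqref{eq:program} has a solution with probability tending to one, and
\begin{equation}\label{eq:detect}
\Pr\{\hat w_Z(X)>0\mid X\in V\}\to1,
\qquad
\Pr\{\hat w_Z(X)=0\mid X\in\X\setminus V\}\to1 .
\end{equation}
\end{theorem}

If the model in Assumption~\ref{as:model} holds on all of $\X$, the same proof gives \eqref{eq:detect} for $\hat w_z(X)$ with $z$ fixed. If $|s_z-v_0|$ is bounded away from zero, as can happen with discrete covariates, Proposition~\ref{prop:finite} and \eqref{eq:rate} give more: with probability tending to one, no unit at all is misclassified.

\subsection{The theorem of Shi and Zubizarreta}

The next assumption collects the parts of the regularity condition of SZ, their Assumption S.3, that we use. Here $B$ consists of the first $K$ terms of a sequence of basis functions, and $\QQ=(\PP+\alpha\TT)/(1+\alpha)$, with $\alpha>0$ fixed, is the pooled covariate distribution.

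\begin{assumption}\label{as:sz}
For $z\in\{0,1\}$ and constants $C\ge1$ and $r\in(0,1]$:
\begin{itemize}
\item[(a)] For $x\in\X_z$, we have $\tilde w_z(x)\le C$, and $1/C\le-n\rho''(v)\le C$ whenever $|v-s_z(x)|\le r$.
\item[(b)] $\rho'\{B(X)^\top\lambda\}\ne0$ $\PP$-almost surely, for each $\lambda$ that is not a multiple of $e_1=(1,0,\dots,0)^\top$.
\item[(c)] $\zeta\le CK^{1/2}$, $\|\E_\QQ(BB^\top)\|\le C$, and $\nu_{\min}\{\E_\QQ(BB^\top)\}\ge1/C$.
\item[(d)] $K=O(n^\gamma)$ for some $\gamma<2/3$, $\|\delta\|=O_P[K^{1/4}\{(\log K)/n\}^{1/2}]$, and $n^*/n$ has a finite positive limit.
\end{itemize}
\end{assumption}

The constant $r$ is the radius of the neighborhood on which SZ bound $\rho''$, and which they use uniformly in $x$ and $n$. Parts (a) and (b) ask for less than the printed condition, which bounds $|n\rho'(B^\top\lambda)|$ and excludes its vanishing for every $\lambda$. Taken literally, that wording would leave $\rho'$ without a zero, because $B_1=1$. The version above contains the literal one and also admits the intended case of squared dispersion with partial overlap.

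\begin{theorem}[Theorem 4 of SZ]\label{thm:sz}
Under Assumptions~\ref{as:model} and~\ref{as:sz}, all conclusions of Theorem~\ref{thm:general} hold, and in particular both limits in \eqref{eq:detect}.
\end{theorem}

Uniform convergence of the weights follows at once. When $\eps_z<r$, Proposition~\ref{prop:finite} and Assumption~\ref{as:sz}(a) give $\sup_{\X_z}|n\hat w_z-\tilde w_z|\le C\eps_z$, and \eqref{eq:rate} becomes $\eps_z=O_P(K^{3/4}n^{-1/2}+K^{1/2}\|\delta\|)$. This recovers Theorem S.3 of SZ, which they use to study the treatment effect estimator.

Theorem~\ref{thm:general} is strictly more general than Theorem~\ref{thm:sz}. The Frobenius norm of a $K\times K$ Gram matrix is at least $K^{1/2}\nu_{\min}$, so Assumption~\ref{as:sz}(c) forces
\begin{equation}\label{eq:K}
K\le C^4 ,
\end{equation}
whereas Assumption~\ref{as:general} lets $K$ diverge. For instance, let $X$ be uniform on $[-1,1]\times[0,1]$, let $Z$ be an independent fair coin, and let $t(x)=2(x_1)_+$. Take squared dispersion, $\delta=0$, $n^*=n$, and the basis $1$, $x_1$, and $\sqrt2\cos(k\pi x_2)$ for $1\le k\le K-2$. Then $s_z(x)=-8x_1$, $\zeta^2\le2K$, and $G$ is block diagonal with a fixed nonsingular $2\times2$ block and an identity block. Assumption~\ref{as:general} therefore holds whenever $K=o(n^{1/2})$.

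\section{The role of nondegeneracy on the target support}

Proposition~\ref{prop:finite} depends on the Gram matrix of the target, while Assumption~\ref{as:sz}(c) concerns that of the pooled population. The distinction matters because units with zero weight give the dual objective no curvature. In the proof of Lemma S.5 of SZ, the Hessian is a sum over the retained units, but it is bounded below by a multiple of the corresponding sum over all units in the group. No argument is given for adding the discarded units.

Our proof obtains the missing eigenvalue bound from Assumption~\ref{as:sz}(b). It uses that condition at general $\lambda$, as SZ state it. Imposing it only at the true coefficient would not be enough.

\begin{proposition}\label{prop:example}
There is a design with $K=3$, squared dispersion, and $\delta=0$ that satisfies Assumption~\ref{as:model}, parts (a), (c), and (d) of Assumption~\ref{as:sz}, and part (b) at $\lambda=\tilde\lambda_z$, but in which a new draw $(X,Z)$ has
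\[
\liminf_{n\to\infty}\ \Pr\{\hat w_Z(X)>0\mid X\in\X\setminus V\}\ge1/4 .
\]
\end{proposition}

\section{Concluding remarks}

Support detection follows from two properties of sample-bounded weights: they are monotone in a linear predictor, and they balance nearly the same moments as the true weighting factors. Optimality is used only to obtain the form \eqref{eq:fitted}. The sampling design enters only through $\xi_z$ and $\hat G_z$, so Proposition~\ref{prop:finite} applies unchanged to clustered or otherwise dependent data. We have not treated misspecified weighting models, or the extension to aggregate-level data that SZ mention after their theorem.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Supplementary Materials}

In each proof we fix $z$ and drop it from the notation where possible. Sums run over the units with $Z_i=z$. We write $b_i=B(X_i)$, $s_i=s(X_i)$, and $\tilde w_i=\tilde w(X_i)$.

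We use the Lagrange multiplier theorem in the following form \citep[Theorems 28.2 and 28.3]{rockafellar}. Suppose that $\hat w$ minimizes a proper convex function $f$ subject to finitely many affine inequalities $g_j\le0$, and that some feasible point is interior to the domain of $f$. Then there are $u_j\ge0$ with $u_jg_j(\hat w)=0$ such that $\hat w$ is an unconstrained minimizer of $f+\sum_ju_jg_j$.

\subsection{Proof of Proposition~\ref{prop:finite}}

\begin{proof}
Let $\phi(v)=n\{\rho'(v)\}_+$. This function is non-increasing, and $\tilde w_i=\phi(s_i)$. For all $h\in\R$,
\begin{equation}\label{eq:key}
|\phi(s_i+h)-\tilde w_i|\ \ge\ c^2\,\tilde w_i\min(|h|,1).
\end{equation}
This is immediate if $\tilde w_i=0$ or $\phi(s_i+h)=0$. Otherwise neither value is truncated, and it follows from \eqref{eq:slope} because $c\tilde w_i\le1$.

\emph{Existence and form of the solution.} The weights
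\[
w_i^\circ=n^{-1}\tilde w_i\,(1+b_i^\top\hat G^{-1}\xi)
\]
satisfy $\sum w_i^\circ b_i=B^*$. Since $|b_i^\top\hat G^{-1}\xi|\le c^2\eps<c^2$, inequality \eqref{eq:key} with $h=\pm1$ places $nw_i^\circ$ between $\phi(s_i+1)$ and $\phi(s_i-1)$. Hence $w_i^\circ$ lies in the range of $\phi/n$, which is the interval $I\cap[0,\infty)$. So $w^\circ$ is feasible and interior to the domain of the objective. The feasible set is a closed subset of the simplex, and the objective is lower semicontinuous and strictly convex, so there is a unique minimizer $\hat w$.

By the multiplier theorem, there are $\hat\lambda\in\R^K$ and $u_i\ge0$ with $u_i\hat w_i=0$ such that $\hat w_i$ minimizes $\psi(w)+w(b_i^\top\hat\lambda-u_i)$. That is, $\hat w_i=\rho'(b_i^\top\hat\lambda-u_i)$. If $u_i=0$, then $\rho'(b_i^\top\hat\lambda)=\hat w_i\ge0$. If $u_i>0$, then $\rho'(b_i^\top\hat\lambda)<\hat w_i=0$. In both cases $n\hat w_i=\phi(b_i^\top\hat\lambda)$, which is \eqref{eq:fitted}.

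\emph{The bound.} Take any $\hat\lambda$ with this property, and put $\Delta=\hat\lambda-\tilde\lambda$, $h_i=b_i^\top\Delta$, and $M=\zeta\|\Delta\|$. We may assume $\Delta\neq0$. By the balance constraints, the vector $\sum(\hat w_i-\tilde w_i/n)b_i$ has norm at most $\|\xi\|+\|\delta\|$. Its inner product with $\Delta$ is the sum of the terms $n^{-1}\{\phi(s_i+h_i)-\tilde w_i\}h_i$, and all of these are non-positive because $\phi$ is non-increasing. Therefore
\[
(\|\xi\|+\|\delta\|)\,\|\Delta\|
\ \ge\ \frac1n\sum|\phi(s_i+h_i)-\tilde w_i|\,|h_i|
\ \ge\ \frac{c^2\,n^{-1}\sum\tilde w_ih_i^2}{\max(M,1)}
\ \ge\ \frac{c^2\,\nu_{\min}(\hat G)\,\|\Delta\|^2}{\max(M,1)} .
\]
The middle step uses \eqref{eq:key} and $\min(|h_i|,1)\ge|h_i|/\max(M,1)$, which holds because $|h_i|\le M$. Rearranging gives $\eps\ge M/\max(M,1)=\min(M,1)$. As $\eps<1$, we conclude that $M\le\eps$, and so $|B(x)^\top\Delta|\le\eps$ on $\X$. The last claim follows from \eqref{eq:signs}.
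\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
The average of $m$ independent copies of a random vector or matrix $U$ has mean squared distance at most $\E\|U\|^2/m$ from $\E U$. By \eqref{eq:identity}, both $B^*$ and $n^{-1}\sum\tilde w_ib_i$ have mean $\E_\TT B$, and $\hat G$ has mean $G$. Using \eqref{eq:identity} again, with $\tilde w\le1/c$ and $\E_\TT\|B\|^2=\tr(G)$, we get
\begin{gather*}
\E\|B^*-\E_\TT B\|^2\le\frac{\tr(G)}{n^*},
\qquad
\E\Bigl\|\frac1n\sum\tilde w_ib_i-\E_\TT B\Bigr\|^2\le\frac{\tr(G)}{cn},\\
\E\|\hat G-G\|^2\le\frac{\zeta^2\tr(G)}{cn}.
\end{gather*}
By Chebyshev's inequality and Assumption~\ref{as:general}(b)--(c), $\|\xi\|^2=O_P\{\tr(G)/\min(n,n^*)\}$ and $\nu_{\min}(\hat G)\ge c-\|\hat G-G\|=c-o_P(1)$. This proves \eqref{eq:rate}.

Choose $a_n\to0$ with $a_n<1$ and $\Pr(\eps_z>a_n)\to0$ for both $z$. By Proposition~\ref{prop:finite}, the probability that one of the two programs has no solution, or that $1\{\hat w_Z(X)>0\}\ne1\{X\in V\}$, is at most
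\[
\sum_{z=0}^1\Bigl[\Pr(\eps_z>a_n)+{\Pr}_\PP\{|s_z(X)-v_0|\le a_n\}\Bigr].
\]
This tends to zero by Assumption~\ref{as:general}(d). Dividing by the fixed probabilities of $X\in V$ and $X\notin V$ gives \eqref{eq:detect}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sz}}

\begin{proof}
We check the four parts of Assumption~\ref{as:general}.

(a) By monotonicity and Assumption~\ref{as:sz}(a), the increment in \eqref{eq:slope} is at least $\min(|h|,r)/C$. So \eqref{eq:slope} holds for any $c\le r/C$.

(b) We have $\tr(G)\le(1+1/\alpha)\tr\{\E_\QQ(BB^\top)\}\le(1+1/\alpha)CK^{1/2}$. Hence $\zeta^2\tr(G)/\min(n,n^*)=O(K^{3/2}/n)$ and $\zeta^2\|\delta\|^2=O_P\{K^{3/2}(\log K)/n\}$. Both vanish because $\gamma<2/3$.

(c) By \eqref{eq:K}, $K$ and $\zeta$ are bounded. Consider first the $n$ for which $v_0$ is finite. For these,
\begin{equation}\label{eq:null}
{\Pr}_\PP\{B(X)^\top\theta=0\}=0\qquad\text{for every }\theta\ne0 .
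\end{equation}
This is trivial if $\theta$ is a multiple of $e_1$, and otherwise it is Assumption~\ref{as:sz}(b) at $\lambda=\theta+v_0e_1$. Since $\TT$ is absolutely continuous with respect to $\PP$, the matrix $G$ is positive definite. Only finitely many values of $K$, and hence of $G$, occur, so $\nu_{\min}(G)$ has a positive lower bound over these $n$.

If $v_0=\infty$, then \eqref{eq:signs} gives $V=\X$, so $q=d\TT/d\QQ$ is positive $\QQ$-almost surely. For a unit vector $\theta$ and $\eta>0$,
\[
\theta^\top G\theta=\E_\QQ\{q\,(B^\top\theta)^2\}\ge\eta\,\{1/C-\zeta^2\,\QQ(q<\eta)\},
\]
which is at least $\eta/(2C)$ for a small fixed $\eta$.

(d) Suppose that the probability in question stays bounded away from zero along a subsequence. There $v_0$ is finite, and $s(x)-v_0=B(x)^\top\theta_n$ with $\theta_n=\tilde\lambda-v_0e_1$. Fix $x_0\in V$. Between $s(x_0)$ and $v_0$, the function $n\rho'$ falls from $\tilde w(x_0)>0$ to zero, so Assumption~\ref{as:sz}(a) gives $|B(x_0)^\top\theta_n|\ge\min\{r,\tilde w(x_0)/C\}$. Thus $\|\theta_n\|$ is bounded away from zero. Pass to a further subsequence on which $K$ is constant and $\theta_n/\|\theta_n\|$ converges. Applying \eqref{eq:null} to the limit shows that $\liminf_n|B(X)^\top\theta_n|>0$ almost surely. By dominated convergence, $\Pr_\PP\{|B(X)^\top\theta_n|\le a_n\}\to0$, a contradiction.
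\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}

This example is not used in the proofs above.

\begin{proof}
Let $X$ be uniform on $[-2,1]$, let $Z$ be an independent fair coin, and let $t(x)=2x$ on $V=(0,1]$. Take $n^*=n$, $\delta=0$, $\psi(w)=nw^2/2$, and
\[
B(x)^\top=
\begin{cases}
(1,\ x,\ 0), & 0<x\le1,\\
(1,\ x,\ -x), & -1<x\le0,\\
(1,\ -1,\ -1), & -2\le x\le-1.
\end{cases}
\]
Then $\tilde w=(12B_2)_+$, so Assumption~\ref{as:model} holds with $s=-12B_2$ and $v_0=0$. Moreover, $s(X)\ne0$ almost surely and $\E_\QQ(BB^\top)$ is nonsingular. The stated parts of Assumption~\ref{as:sz} follow.

Let $(\beta_1,\beta_2)$ be such that the weights $w_i'=n^{-1}(\beta_1+\beta_2X_i)1\{X_i>0\}$ balance $B_1$ and $B_2$. Among weights supported on $V$ that balance these two functions, $w'$ is the unique one of least norm. We have $(\beta_1,\beta_2-12)^\top=\hat H^{-1}\xi'$, where $\xi'$ holds the first two coordinates of $\xi$ and $\hat H=n^{-1}\sum1\{X_i>0\}(1,X_i)^\top(1,X_i)$. The matrix $\hat H$ has a nonsingular limit, and $\sqrt n\,\xi'$ has a nondegenerate centered normal limit. So $\beta_2\to12$ in probability and $\Pr(\beta_1>n^{-2/3})\to1/2$.

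Consequently, the following event has probability tending to $1/2$: $\beta_1>n^{-2/3}$, $0<\beta_2<13$, and the group contains two distinct points of $V$, no point at $0$, and a point $-d$ with $0<d<n^{-3/4}$. On this event $w'$ is feasible, since $B_3^*=0$. As in the proof of Proposition~\ref{prop:finite}, the solution then exists and has the form $n\hat w(x)=\{B(x)^\top\theta\}_+$.

Suppose that $\hat w$ vanishes on $[-2,-1]$, that is, $\theta_3\ge\theta_1-\theta_2$. Balance of $B_3$ then forces zero weight on every unit in $(-1,0)$. The solution is thus supported on $V$ and equals $w'$, which gives $(\theta_1,\theta_2)=(\beta_1,\beta_2)$. But then, for large $n$,
\[
B(-d)^\top\theta=\beta_1-\beta_2d+\theta_3d\ \ge\ \beta_1-2\beta_2d\ >\ n^{-2/3}-26n^{-3/4}\ >\ 0,
\]
so the unit at $-d$ has positive weight, a contradiction. Hence, on this event and for large $n$, $\hat w$ is positive on $[-2,-1]$. That interval carries half of the probability of $\X\setminus V$, and the claim follows.
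\end{proof}

\end{document}
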